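# The Order of Convergence of Symmetric Multiple Secant Methods That Select Past Steps by Angle

Claude

*Autonomous unpublished manuscript*

## Abstract

Schnabel [1983] proposed minimization methods that select past steps by an angle test, perturb the corresponding secant equations so that a symmetric matrix can satisfy them, and apply a generalized PSB, DFP, or BFGS update. These methods are locally q-superlinearly convergent for every test angle $\theta$. We ask when their r-order exceeds one, and find a sharp threshold.

Assume unit steps and a Lipschitz continuous Hessian that is positive definite at the minimizer, with condition number $\kappa$. If $\kappa<\cot^2(\theta/2)$ and the test looks back far enough, then every run started close to the minimizer and its Hessian has r-order greater than one. No linear independence of the steps is assumed, but the look-back we require may be exponential in the dimension $n$. If $\kappa>\cot^2(\theta/2)$, then every quadratic with such a Hessian has runs of r-order one that start arbitrarily close, however far the test looks back. For the suggested angle of $45^\circ$, the threshold is $3+2\sqrt2$.

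Measuring angles in the metric of the current Hessian approximation removes the restriction on $\kappa$. If in addition $\sin\theta<1/n$ and the test looks back at least $4n-3$ iterates, then local convergence is $2n$-step q-quadratic and the worst-case r-order is $1+(1+o(1))(\ln n)/(2n)$.

## 1. Introduction

Quasi-Newton methods for minimizing $f:R^n\to R$ generate iterates

$$x_{k+1}=x_k-H_k^{-1}\nabla f(x_k), \tag{1.1}$$

where the symmetric matrix $H_k$ approximates the Hessian. A multiple secant method asks that

$$H_kS_k=Y_k, \tag{1.2}$$

where the columns of $S_k$ join $x_k$ to several past iterates and the columns of $Y_k$ are the corresponding gradient differences. In this paper we study how the rule for choosing those past iterates determines the order of convergence.

Schnabel [1983] showed that (1.2) has a symmetric solution exactly when $Y_k^TS_k$ is symmetric. He generalized the PSB, DFP, and BFGS updates to this case, and gave two strategies for perturbing $Y_k$ so that the condition holds. To keep the columns of $S_k$ safely independent, he suggested a rule of Schnabel and Frank [1983]. It scans the last $q$ iterates, newest first, and accepts one if its direction makes an angle greater than $\theta=45^\circ$ with the span of those already accepted.

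The resulting methods are locally q-superlinearly convergent. In that result $\theta$ and $q$ affect only constants, and the conclusion is the same as for one secant equation. It is therefore natural to ask whether the additional equations raise the order of convergence, and whether the angle matters.

For nonsymmetric updates, orders above one are classical. The secant method on $n+1$ consecutive points has r-order at least the positive root $\tau_n$ of $t^{n+1}=t^n+1$, provided its steps remain uniformly linearly independent (Ortega and Rheinboldt [1970]). Gay [1979] proved that Broyden's method is $2n$-step q-quadratically convergent with no such proviso. Angle tests and related safeguards for nonsymmetric methods are studied by Gay and Schnabel [1978] and Burdakov and Kamandi [2017].

For symmetric updates, the results of this kind known to us assume something about the run. Burmeister [1973] uses exact line searches, and Schuller [1974] assumes uniform linear independence. Khalfan, Byrd, and Schnabel [1993] prove $2n$-step q-quadratic convergence of the symmetric rank one method, assuming that its matrices stay positive definite and bounded and that its denominators are not too small. The explicit bounds of Rodomanov and Nesterov [2021] and Ye, Lin, Zhang, and Chang [2021] have the form $(C/k)^{k/2}$, which is of r-order one.

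Symmetric multiple secant methods have also been developed by Burdakov [1983], Erway and Rezapour [2021], Scieur, Liu, Pumir, and Boumal [2021], and Lee and Sun [2025], the last of whom prove q-superlinear convergence. We know of no result that gives such a method an r-order above one from every nearby start with the plain iteration (1.1).

Section 2 states the method and the local estimates that we need. Let $\kappa$ be the condition number of the Hessian at the minimizer. Section 3 shows that if

$$\kappa<\cot^2(\theta/2) \tag{1.3}$$

and $q$ is large enough, then every run from a nearby start has r-order greater than one. The reason is that symmetry makes each new error nearly conjugate to the recently accepted steps, unless the iteration has just made exceptional progress. Condition (1.3) says that the test never mistakes conjugate directions for dependent ones, and a packing argument then limits the number of unexceptional iterations. If angles are measured in the metric of the Hessian approximation, no condition on $\kappa$ is needed.

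Section 4 shows that (1.3) is sharp. When the inequality is strictly reversed, the test can reject every additional secant equation forever, and the r-order falls to one. Finally, Section 5 shows that for small angles the step count of Section 3 is exact and its order is asymptotically exact. In the worst case the order exceeds one by about $(\ln n)/(2n)$, which is asymptotically half of $\tau_n-1$.

## 2. The method and its local convergence

Throughout, $n\ge2$ and $\|\cdot\|$ is the $l_2$ norm. We assume that $f$ is twice continuously differentiable on a ball around $x_*$, that $\nabla f(x_*)=0$, that $A=\nabla^2f(x_*)$ is positive definite with condition number $\kappa$, and that

$$\|\nabla^2f(x)-\nabla^2f(z)\|\le\gamma\|x-z\|$$

on this ball. We write

$$e_k=x_k-x_*,\qquad \varepsilon_k=\|e_k\|_A=(e_k^TAe_k)^{1/2},\qquad v_k=e_k/\varepsilon_k,$$

$$s_k=x_{k+1}-x_k,\qquad E_k=H_k-A.$$

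Vectors $u,w$ are *conjugate* if $u^TAw=0$. The r-order of a convergent run is $\liminf_k|\ln\varepsilon_k|^{1/k}$. A run that reaches $x_*$ stops; its later errors are zero and its r-order is infinite.

Let $S$ have independent columns $d_1,\dots,d_p$, newest first, and let $Y$ have columns $y_1,\dots,y_p$. Schnabel's two strategies, his equation (3.31) and his Algorithm 3.1, define the columns of a perturbed matrix $\tilde Y$ as follows.

*Strategy I.* The difference $\tilde y_j-y_j$ lies in the range of $S$, and

$$\tilde y_j^Td_i=y_i^Td_j\quad(i<j),\qquad \tilde y_j^Td_i=y_j^Td_i\quad(i\ge j).$$

*Strategy II.* The difference $\tilde y_j-y_j$ lies in the span of $d_1,\dots,d_{j-1}$, and

$$\tilde y_j^Td_i=\tilde y_i^Td_j\quad(i<j).$$

In both cases $\tilde y_1=y_1$ and $\tilde Y^TS$ is symmetric. With $R=\tilde Y-HS$, the generalized PSB and DFP updates are

$$H_+=H+RW^T+WR^T-WR^TSW^T, \tag{2.1}$$

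where $W=S(S^TS)^{-1}$ and $W=\tilde Y(\tilde Y^TS)^{-1}$, respectively. The generalized BFGS update is

$$H_+=H+\tilde Y(\tilde Y^TS)^{-1}\tilde Y^T-HS(S^THS)^{-1}S^TH. \tag{2.2}$$

Each is symmetric and satisfies $H_+S=\tilde Y$. Multiplying a pair $d_j,y_j$ by a nonzero scalar does not change $H_+$, so we may take the columns of $S$ to have unit length.

**Algorithm 2.1.** Fix $0<\theta<\pi/2$, an integer $q\ge1$, one of the two strategies, and one of the three updates. Given $x_0$ and a symmetric positive definite $H_0$, compute $x_1$ from (1.1). For $k=1,2,\dots$ do

1. Accept $x_{k-1}$. For $l=k-2,\dots,\max\{0,k-q\}$, accept $x_l$ if and only if $x_l-x_k$ makes an angle greater than $\theta$ with the span of the differences already accepted.
2. Form $S_k$ and $Y_k$ from the vectors $x_l-x_k$ and $\nabla f(x_l)-\nabla f(x_k)$ for the accepted $l$, newest first.
3. Perturb $Y_k$, and update $H_{k-1}$ to $H_k$.
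4. Compute $x_{k+1}$ from (1.1).

We call step 1 the *Euclidean test* when it uses ordinary angles, and the *scaled test* when it uses the inner product $u^TH_{k-1}w$. The Euclidean test is the one Schnabel describes, except that we leave $\theta$ and $q$ free; Schnabel and Frank kept $q\le\sqrt n$. Schnabel also discards columns when $\tilde Y^TS$ is not positive definite, but this never occurs in the runs considered here. Unless we say otherwise, each result holds for both strategies and all three updates.

Lemma 2.1 collects the properties of one update. Let $G=I$ for the PSB update and $G=A$ for the other two. For the PSB, DFP, and BFGS updates, respectively, let $\Phi(H)$ be

$$\|H-A\|,\qquad \|A^{-1/2}(H-A)A^{-1/2}\|,\qquad \|A^{1/2}(H^{-1}-A^{-1})A^{1/2}\|.$$

Near $A$, each is within a constant factor of $\|H-A\|$.

**Lemma 2.1.** Let $S$ have unit columns and smallest singular value at least $c>0$. Let $Y=AS+Z$, where $Z$ has columns $z_j$, and let $H=A+E$ be symmetric. Put $\Pi=I-S(S^TGS)^{-1}S^TG$. If $\|Z\|$ and $\|E\|$ are sufficiently small, then $\tilde Y^TS$ is positive definite, $H_+=A+E_+$ is well-defined, and

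$$\|E_+d_j\|\le C\max_{i\le j}\|z_i\|, \tag{2.3}$$

$$E_+=\Pi^TE\Pi+O(\|Z\|+\|E\|^2), \tag{2.4}$$

$$\Phi(H_+)\le\Phi(H)+C\|Z\|. \tag{2.5}$$

The constants depend only on $n$, $A$, and $c$.

**Proof:** For fixed $S$, each strategy is a linear map $Y\mapsto\tilde Y$ whose norm is bounded in terms of $n$ and $c$. It fixes $BS$ for every symmetric $B$, and $\tilde y_j$ depends only on $y_1,\dots,y_j$. Thus $\tilde Y=AS+\tilde Z$, the matrix $\tilde Y^TS=S^TAS+O(\|Z\|)$ is positive definite, and $E_+S=\tilde Z$ gives (2.3).

If $Z=0$, substitution in (2.1) gives $E_+=\Pi^TE\Pi$. Likewise, inverting (2.2) gives

$$H_+^{-1}-A^{-1}=\Pi(H^{-1}-A^{-1})\Pi^T,$$

which implies $E_+=\Pi^TE\Pi+O(\|E\|^2)$ because $A\Pi=\Pi^TA$. Since $\Pi$ is a $G$-orthogonal projection, $\Phi(H_+)\le\Phi(H)$ in all three cases. Finally, the matrices inverted in (2.1-2) have uniformly bounded inverses, so restoring $Z$ changes $H_+$ by $O(\|Z\|)$. ■

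The next lemma follows the bounded deterioration argument of Broyden, Dennis, and Moré [1973], as Schnabel does. We add estimate (2.7), which says that old columns do not spoil the accuracy of $H_k$ along newer ones. For $m<k$, let $V_{k,m}$ be the span of the differences $x_l-x_k$ accepted at iteration $k$ with $l\ge m$.

**Lemma 2.2.** For each sufficiently small $r>0$ there is $\delta>0$ such that, if $\varepsilon_0\le\delta$ and $\|E_0\|\le\delta$, then Algorithm 2.1 with either test is well-defined, each $H_k$ is positive definite, and

$$\|E_k\|\le r,\qquad \varepsilon_{k+1}\le r\varepsilon_k.$$

Furthermore,

$$\|Ae_{k+1}+E_ks_k\|\le C\gamma\varepsilon_k^2, \tag{2.6}$$

$$\|E_kw\|\le C\gamma\varepsilon_m\|w\|\quad\text{for all }w\in V_{k,m}, \tag{2.7}$$

where $C$ depends only on $n$, $A$, and $\theta$. The number $\delta$ depends on $f$ only through $A$, $\gamma$, and the radius of the ball.

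**Proof:** Since $\nabla f(x_k)=Ae_k+O(\gamma\varepsilon_k^2)$, equation (1.1) gives (2.6) and

$$e_{k+1}=H_k^{-1}\bigl(E_ke_k+O(\gamma\varepsilon_k^2)\bigr). \tag{2.8}$$

Suppose the assertions hold before iteration $k$. In the metric of the test, the normalized accepted columns have Gram determinant at least $(\sin\theta)^{2n-2}$. That metric is uniformly equivalent to the Euclidean one, so Lemma 2.1 applies with a fixed $c$.

The column of $Z$ belonging to $x_l$ is $O(\gamma\varepsilon_l)$. As the errors decrease, (2.3) gives (2.7). Summing (2.5), with $r\le1/2$, gives

$$\Phi(H_k)\le\Phi(H_0)+C\gamma\sum_{j=1}^k\varepsilon_{\max\{0,j-q\}}\le\Phi(H_0)+C\gamma(q+1)\varepsilon_0.$$

Hence $\|E_k\|=O(\delta)$ uniformly in $k$, and for small $\delta$, (2.8) completes the induction. ■

## 3. Convergence below the threshold

The test measures angles in one metric, while conjugacy is orthogonality in another. To relate the two, define $\alpha\in(0,\pi)$ by

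$$\tan\frac\alpha2=\sqrt\kappa\,\tan\frac\theta2\quad\text{for the Euclidean test},\qquad \alpha=\theta\quad\text{for the scaled test}. \tag{3.1}$$

In this section we assume $\alpha<\pi/2$. For the Euclidean test this is condition (1.3), and for the scaled test it always holds.

For $0\le\sigma<1$, let $M(n,\sigma)$ be the largest number of unit vectors in $R^n$ whose pairwise inner products are at most $\sigma$ in absolute value. Lemma 3.1 recalls some standard facts about this number; the second bound is due to Welch [1974].

**Lemma 3.1.** We have

$$n\le M(n,\sigma)\le\Bigl(1+\sqrt{2/(1-\sigma)}\Bigr)^n.$$

If $n\sigma^2<1$, then $M(n,\sigma)\le n(1-\sigma^2)/(1-n\sigma^2)$. In particular, $M(n,\sigma)=n$ if $\sigma<1/n$. For every $\sigma$ there is $\sigma'\in(\sigma,1)$ with $M(n,\sigma')=M(n,\sigma)$.

**Proof:** An orthonormal basis gives the lower bound. The open balls of radius $\sqrt{(1-\sigma)/2}$ around the vectors are disjoint, and comparing volumes gives the first upper bound.

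The Gram matrix $\Gamma$ of $M$ such vectors has rank at most $n$, so

$$M^2=(\operatorname{trace}\Gamma)^2\le n\operatorname{trace}\Gamma^2\le nM\bigl(1+(M-1)\sigma^2\bigr).$$

This gives the second bound, which is less than $n+1$ when $\sigma<1/n$.

If $M(n,\sigma)+1$ vectors existed for every $\sigma'>\sigma$, then by compactness they would exist for $\sigma$. This proves the last assertion. ■

On a quadratic, it is a familiar fact that a symmetric matrix satisfying earlier secant equations produces a new gradient orthogonal to the earlier steps; compare Corollary 3.3 of Schnabel [1983]. Lemma 3.2 is a quantitative version that also covers the *rejected* steps. The comparison of angles in its proof is Wielandt's inequality (see Bauer and Householder [1960]).

**Lemma 3.2.** Let $\alpha<\pi/2$, and let the conclusions of Lemma 2.2 hold with $r$ sufficiently small. If $m\le j<k\le m+q$ and $\varepsilon_{k+1}>0$, then

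$$|v_{k+1}^TAv_j|\le\sin\alpha+Cr+C\gamma\frac{\varepsilon_m\varepsilon_k}{\varepsilon_{k+1}}, \tag{3.2}$$

where $C$ depends only on $n$, $A$, and $\theta$.

**Proof:** Let $d=(x_j-x_k)/\|x_j-x_k\|_A$. Whether or not $x_j$ is accepted, there is $u\in V_{k,m}$ that, in the metric of the test, has the same length as $d$ and makes an angle at most $\theta$ with it. In that metric the ratio of the lengths of $d-u$ and $d+u$ is at most $\tan(\theta/2)$. By (3.1), and $\|E_{k-1}\|\le r$ in the scaled case,

$$t=\frac{\|d-u\|_A}{\|d+u\|_A}\le\tan\frac\alpha2+O(r)<1.$$

Therefore $d^TAu>0$ and

$$\frac{d^TAu}{\|d\|_A\|u\|_A}\ge\frac{2d^TAu}{\|d\|_A^2+\|u\|_A^2}=\frac{1-t^2}{1+t^2}.$$

It follows that the $A$-orthogonal projection $w$ of $d$ onto $V_{k,m}$ satisfies

$$\|w\|_A\le1,\qquad \|d-w\|_A\le\frac{2t}{1+t^2}\le\sin\alpha+O(r).$$

Also $\|v_j-d\|_A\le2\varepsilon_k/\varepsilon_j\le2r$.

Now we use the symmetry of $E_k$. From (2.6) and (2.7),

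$$w^TAe_{k+1}=-(E_kw)^Ts_k+O(\gamma\varepsilon_k^2)=O(\gamma\varepsilon_m\varepsilon_k).$$

Writing $v_j=w+(d-w)+(v_j-d)$ gives (3.2). ■

**Theorem 3.3.** Consider Algorithm 2.1 with the Euclidean test and $\kappa<\cot^2(\theta/2)$, or with the scaled test and any $\kappa$. Let $M=M(n,\sin\alpha)$, and suppose $q\ge2M-1$. Then there exist $K,\delta>0$ such that every run with $\varepsilon_0\le\delta$ and $\|E_0\|\le\delta$ is well-defined, converges to $x_*$, and satisfies

$$\varepsilon_{m+L}\le\varepsilon_m\prod_{j=0}^{L-2M}(K\gamma\varepsilon_{m+j})\qquad\text{for all }m\ge0\text{ and }2M\le L\le q+1. \tag{3.3}$$

In particular,

$$\varepsilon_{m+2M}\le K\gamma\varepsilon_m^2,$$

and if $f$ is quadratic, the run reaches $x_*$ in at most $2M$ steps. For each $L$ in (3.3), the r-order is at least the root $t>1$ of

$$t^L=1+\sum_{j=0}^{L-2M}t^j. \tag{3.4}$$

**Proof:** By Lemma 3.1, choose $\sigma'\in(\sin\alpha,1)$ with $M(n,\sigma')=M$. Choose $r$ small and $K$ large so that $\sin\alpha+Cr+C/K\le\sigma'$, with $C$ from (3.2). Take $\delta$ from Lemma 2.2.

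Call step $k$ *slow for $m$* if

$$\varepsilon_{k+1}>K\gamma\varepsilon_m\varepsilon_k.$$

We claim that at most $2M-2$ of the steps $m+1,\dots,m+q$ are slow for $m$. Let the slow ones be $k_1<k_2<\dots<k_N$. By Lemma 3.2,

$$|v_{k_i+1}^TAv_j|\le\sigma'\qquad\text{for }m\le j\le k_i-1.$$

Since $m\le k_1-1$ and $k_i+1\le k_{i+2}-1$, this bound applies to every pair from the list

$$v_m,\ v_{k_1+1},\ v_{k_3+1},\ v_{k_5+1},\ \dots.$$

Thus $1+\lceil N/2\rceil\le M$, which proves the claim.

Now fix $m$ and $L$, and assume $\varepsilon_{m+L}>0$, since otherwise (3.3) is trivial. For $0\le j\le L-2M$, the claim shows that at least $L-2M-j+1$ of the steps $m+j+1,\dots,m+L-1$ are not slow for $m+j$. Taking $j=L-2M,\dots,0$ in turn, we can therefore assign to each $j$ a different step that is not slow for $m+j$. That step multiplies the error by at most $K\gamma\varepsilon_{m+j}$, and the unassigned steps do not increase the error. This proves (3.3). The next two assertions are the case $L=2M$, with $\gamma=0$ for a quadratic.

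Finally, suppose the run is infinite, so that $\gamma>0$. The numbers $\omega_k=-\ln(K\gamma\varepsilon_k)$ are eventually positive, and by (3.3),

$$\omega_{m+L}\ge\omega_m+\sum_{j=0}^{L-2M}\omega_{m+j}.$$

Choose $c>0$ so that $\omega_k\ge ct^k$ for $L$ consecutive indices. By (3.4) and induction, this inequality holds for all later indices. ■

Theorem 3.3 does not say that the steps span $R^n$, or that $H_k$ converges to $A$. It says that a run cannot make only ordinary progress for long without exhausting the available directions. For small angles the number of such directions is exactly $n$, and we obtain the same step count that Gay [1979] found for Broyden's method.

**Corollary 3.4.** Let $\alpha<\pi/2$ and $\sin\alpha<1/n$. If $q\ge2n-1$, then Algorithm 2.1 is locally $2n$-step q-quadratically convergent, and from nearby starts it minimizes a quadratic in at most $2n$ steps. If $q\ge4n-3$, its r-order is at least the root $t_n>1$ of

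$$(t-1)(t^{2n-1}+1)=1, \tag{3.5}$$

and $t_n=1+(1+o(1))(\ln n)/(2n)$ as $n\to\infty$.

**Proof:** Here $M=n$. With $L=4n-2$, equation (3.4) reduces to (3.5). At $t=1+c(\ln n)/(2n)$, the left side of (3.5) tends to zero if $0<c<1$ and to infinity if $c>1$. ■

Somewhat larger angles still give a step count linear in $n$. If $\alpha<\pi/2$ and $\sin^2\alpha\le1/(2n)$, then Lemma 3.1 gives $M\le2n-1$.

## 4. Convergence above the threshold

Condition (1.3) might appear to come only from the use of Wielandt's inequality. We now show that the method really changes its behavior there. When $\kappa>\cot^2(\theta/2)$, there are conjugate lines that make an angle less than $\theta$. The steps can circulate among such lines, and the Euclidean test then rejects precisely the equations that would determine the Hessian.

What remains is an ordinary single secant method in a plane. The BFGS and DFP methods with unit steps on quadratics in two variables were analyzed by Powell [1986]. Our calculation is of the same kind, but it must also keep track of the test and of the nonquadratic terms.

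**Theorem 4.1.** Consider Algorithm 2.1 with the Euclidean test, $\kappa>\cot^2(\theta/2)$, and any $q\ge1$. Suppose that $n=2$ or that $f$ is quadratic. Then every neighborhood of $(x_*,A)$ contains starting pairs $(x_0,H_0)$ for which, for all large $k$, only $x_{k-1}$ is accepted and

$$\exp(-c_1k^2)\le\varepsilon_k\le\exp(-c_2k^2) \tag{4.1}$$

with constants $c_1,c_2>0$. These runs have r-order one.

The neighborhood contains a nonempty open set of such pairs if $n=2$. The same is true if $f$ is quadratic, $q\ge n-1$, and the update is DFP or BFGS.

**Proof:** Let $P$ be the plane spanned by orthonormal eigenvectors for the smallest and largest eigenvalues of $A$. In these coordinates, the lines $\ell_0,\ell_2$ through $(\sqrt\kappa,1)$ and $(\sqrt\kappa,-1)$ are conjugate. The Euclidean angle between them is $2\arctan\kappa^{-1/2}<\theta$.

Choose a line $\ell_1\ne\ell_0$ in $P$ close to $\ell_0$, and let $\ell_3$ be its conjugate in $P$. The four lines are distinct, and any two make a Euclidean angle less than $\theta$. Extend the sequence $\ell_k$ with period four. Consecutive lines are neither equal nor $G$-orthogonal, so their squared cosines in the $G$ metric lie in some interval $(a,b)$ with $0<a<b<1$.

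We measure the distance between lines by their angle in the $A$ metric. Passing to conjugate lines in $P$ preserves this distance. Fix $\beta>0$ so small that all the strict inequalities above survive when each line is moved a distance at most $4\beta$.

*The case $n=2$.* Use coordinates in which $G=I$, the test still being made in the original coordinates. Let $u_k$ be a unit normal to $s_k$, and let $u_{-1}$ be a unit normal to some vector $s_{-1}$ within $\beta$ of $\ell_{-1}$. For small $\delta>0$, take any start with

$$0<\varepsilon_0\le\delta^2,\qquad e_0\text{ within }\beta\text{ of }\ell_0,\qquad \|E_0-\delta u_{-1}u_{-1}^T\|\le\delta^2. \tag{4.2}$$

These starts contain an open set. Lemma 2.2 applies with a fixed $r\le a^2$ that is small compared with $\beta$. Put $\lambda_k=u_{k-1}^TE_ku_{k-1}$.

We show by induction that each $s_k$ is within $2\beta$ of $\ell_k$, that only one iterate is accepted at each iteration, and that $a\le\lambda_{k+1}/\lambda_k\le b$. Initially $\lambda_0=\delta+O(\delta^2)$, and by (2.8), $s_0$ is within $\beta+O(\delta)$ of $\ell_0$.

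Suppose the assertions are known for $s_0,\dots,s_k$ and $\lambda_0,\dots,\lambda_k$. Since $\varepsilon_j\le a^{2j}\delta^2$, we have $\varepsilon_k=O(\lambda_k^2)$, and also $\varepsilon_{k-1}=O(\lambda_k^2)$ if $k\ge1$. Hence (2.7) with $m=k-1$, or (4.2) if $k=0$, gives

$$E_k=\lambda_ku_{k-1}u_{k-1}^T+O(\lambda_k^2).$$

Then (2.6) gives

$$e_{k+1}=-\lambda_k(u_{k-1}^Ts_k)A^{-1}u_{k-1}+O(\lambda_k^2\varepsilon_k). \tag{4.3}$$

Here $|u_{k-1}^Ts_k|\ge\sqrt{1-b}\,\|s_k\|$. Thus $\varepsilon_{k+1}/\varepsilon_k$ lies between two fixed positive multiples of $\lambda_k$, and $e_{k+1}$ is within $O(\lambda_k)$ of the line conjugate to $s_{k-1}$.

Each difference $x_j-x_{k+1}$, $j\le k$, is within $O(r)$ of the line of $s_j$, and so within $3\beta$ of $\ell_j$. The test therefore accepts only $x_k$. By (2.4), with $\Pi=u_ku_k^T$, we have $\|E_{k+1}\|=O(\lambda_k)$ and

$$\lambda_{k+1}=\lambda_k(u_k^Tu_{k-1})^2+O(\lambda_k^2).$$

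For small $\delta$ this gives $a\le\lambda_{k+1}/\lambda_k\le b$.

By (2.8), $\varepsilon_{k+2}=O(\lambda_k\varepsilon_{k+1})$, so $s_{k+1}$ too is within $O(\lambda_k)$ of the line conjugate to $s_{k-1}$. Its distance from $\ell_{k+1}$ thus exceeds the distance of $s_{k-1}$ from $\ell_{k-1}$ by at most $O(\lambda_k)$. Since $\sum_{j\le k}\lambda_j\le\lambda_0/(1-b)$, this distance is at most $\beta+O(\delta)\le2\beta$. The induction is complete, and (4.1) follows from (4.3) and $a^k\lambda_0\le\lambda_k\le b^k\lambda_0$.

*Quadratics with $n\ge3$.* Choose $e_0\in P$ and $E_0$ with range in $P$, as in (4.2). Since $P$ is invariant under $A$, all steps lie in $P$ and all updates act only on $P$. The case $n=2$ then applies.

It remains to find an open set of starts for the DFP and BFGS updates when $q\ge n-1$. Let $w_1,\dots,w_{n-2}$ be the remaining orthogonal eigenvectors of $A$, let $w_{n-1}$ span $\ell_0$, and let $u$ span $\ell_1$. Pass to coordinates in which $A=I$, normalize these vectors, and put

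$$B=uu^T+\sum_{i=1}^{n-2}(w_iw_{i+1}^T+w_{i+1}w_i^T).$$

Consider the open set of starts with $\|v_0-w_1\|<\delta$, $\|E_0-\delta B\|<\delta^2$, and $0<\varepsilon_0<\delta^3$. By (2.4) and (2.8), the limiting recursion for the directions and for $F_k=E_k/\delta$, as $\delta\to0$, is

$$F_k=\Pi_kF_{k-1}\Pi_k,\qquad v_{k+1}=F_kv_k/\|F_kv_k\|,$$

where $\Pi_k$ projects onto the orthogonal complement of the accepted directions.

In this recursion $v_0,\dots,v_{n-2}$ are $w_1,\dots,w_{n-1}$, and $F_{n-2}=uu^T$. From $v_{n-2}$ on, the directions follow $\ell_0,\ell_1,\ell_2,\dots$. The test accepts the newest direction and those of $w_1,\dots,w_{n-2}$ that are in range. No tested angle equals $\theta$ and no $F_kv_k$ vanishes, so the actual run converges to this recursion over any fixed number of steps.

In particular, for small $\delta$ the test accepts $n-1$ columns at iteration $n-1$. Since $f$ is quadratic, $E_{n-1}$ annihilates them and has rank at most one. The identities for $Z=0$ in the proof of Lemma 2.1 show that the rank never increases. So at $k_0=n+q$ we have exactly $E_{k_0}=\hat\delta\hat u\hat u^T$, with $\|\hat u\|=1$ and $\hat\delta$ a positive number of order $\delta$.

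The plane spanned by $e_{k_0}$ and $\hat u$ contains all later errors as long as only one iterate is accepted. It is the image of $P$ under a rotation that tends to the identity with $\delta$. In this plane (4.2) holds at iteration $k_0$, with $\hat\delta$ for $\delta$ and the four lines rotated and renumbered. The earlier directions still in range also tend to the four lines. The induction for $n=2$ therefore applies from $k_0$ on, all tested differences staying within $4\beta$ of the original lines. ■

**Example 4.1.** Let $\theta=45^\circ$ with the Euclidean test, so that the threshold is $3+2\sqrt2\approx5.83$. For $f(x)=x[1]^2+5x[2]^2$ and sufficiently large $q$, every run from a nearby start terminates within a fixed number of steps. For $f(x)=x[1]^2+6x[2]^2$ and every $q$, there is an open set of nearby starts from which the method never terminates.

This loss of order has no counterpart for Broyden's update. If the test rejects every additional equation there, what remains is Broyden's method, which is still $2n$-step q-quadratically convergent by Gay's theorem.

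## 5. Sharpness of the step count and the order

The proof of Theorem 3.3 uses only every second slow step, because the direction $v_{k+1}$ is produced before $H_k$ has any new information along $v_k$. We now show that the resulting factor of two is real. Errors can occur in nearly parallel pairs, and the test then keeps only one member of each pair.

As is usual in lower bound arguments (Nemirovski and Yudin [1983]), we assign gradients as the iterates appear and construct the function afterwards.

**Theorem 5.1.** Consider Algorithm 2.1 with either test, any $0<\theta<\pi/2$, and $q\ge2n-1$.

(a) For $f(x)=\frac12\|x\|^2$, every neighborhood of $(0,I)$ contains a starting pair for which $x_{2n-1}\ne0$.

(b) There is $\gamma$, depending only on $n$ and $\theta$, with the following property. For every neighborhood of $(0,I)$, there are a starting pair in it and a uniformly convex $f:R^n\to R$, with $x_*=0$, $A=I$, and $\gamma$-Lipschitz Hessian, for which the run has r-order exactly $(2n+1)^{1/(2n)}$.

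**Proof:** Fix a small $\lambda>0$, and let $0<\delta\le\lambda^3$. Until the last paragraph of the proof, the constants in $O(\cdot)$ depend only on $n$ and $\theta$.

*The stages.* Divide the iterates into stages of $2n$ consecutive points. Within a stage, denote their unit directions by

$$a_1,b_1,a_2,b_2,\dots,a_n,b_n.$$

Each stage has an orthonormal basis $c_1,\dots,c_n$. Put $b_0=c_0=c_{n+1}=0$, and define symmetric matrices by

$$Tc_j=c_{j-1}+c_{j+1},\qquad B=I+\lambda T.$$

Let $\delta_1=\delta$, and let $\delta_{i+1}$ be $\delta_i^{2n-1}$ times the norm of the first iterate of stage $i$. At an iterate $x_k$ of stage $i$ we assign the gradient

$$x_k+\eta_k,\qquad \eta_k=\delta_{i+1}\varepsilon_kh_k. \tag{5.1}$$

Here $h_k=b_j+\lambda b_{j-1}$ at the iterate with direction $b_j$, and $h_k=0$ at $a_j$ for $j<n$. The value at $a_n$ is chosen below and has norm at most 3.

The first stage starts from $x_0=\delta c_1$ and $H_0=I+\delta B$. At the start of each later stage we will have

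$$\|a_1-c_1\|\le\lambda^2,\qquad \|b_j^--c_j\|\le\lambda^2,\qquad \|a_j^--c_j\|\le\lambda^{1/2}, \tag{5.2}$$

where the superscript refers to the preceding stage.

Let $\Pi_k$ be the orthogonal projection onto the complement of $b_1,\dots,b_{j-1}$ when $v_k=a_j$, and onto the complement of $b_1,\dots,b_{j-1},a_j$ when $v_k=b_j$. We show by induction through stage $i$ that $a_j$ and $b_j$ equal $c_j+O(\lambda)$, that each step multiplies the error by at most $2\delta$, and that at every iterate but the last,

$$F_k:=E_k/\delta_i=\Pi_kB\Pi_k+O(\lambda^2). \tag{5.3}$$

*The accepted columns.* The normalized difference $x_l-x_k$ is $v_l+O(\delta)$. Every such direction from this stage or the preceding one is close to some $c_j$, so for small $\lambda$ the test accepts exactly the newest representative of each $c_j$. Up to $O(\lambda^2)$, the accepted columns are

$$b_{j-1},\dots,b_1,\ c_n,\dots,c_j\qquad\text{when }v_k=a_j,$$

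$$a_j,b_{j-1},\dots,b_1,\ c_n,\dots,c_{j+1}\qquad\text{when }v_k=b_j.$$

The columns $c_l$ come from the preceding stage and are absent in the first. No accepted iterate is more than $2n-1$ steps old, so all are in range. After the first stage there are $n$ columns, so nothing older is accepted.

Since $\delta_{i+1}\le\delta\delta_i$, (5.1) shows that the columns of $Z/\delta_i$ are $O(\delta)$ for iterates of the current stage. For the column $c_l$ the value is $c_l+\lambda c_{l-1}+O(\lambda^2)$.

*Proof of (5.3) in the first stage.* It holds for $k=0$. For $k\ge1$, (2.4) gives $F_k=\Pi_kF_{k-1}\Pi_k+O(\delta)$. Now $(I-\Pi_{k-1})\Pi_k=O(\lambda)$, so

$$\Pi_k\Pi_{k-1}\Pi_k=\Pi_k+O(\lambda^2),\qquad \Pi_k\Pi_{k-1}T\Pi_{k-1}\Pi_k=\Pi_kT\Pi_k+O(\lambda).$$

Hence (5.3) passes from $k-1$ to $k$.

*Proof of (5.3) in later stages.* Here $S$ is square, so $E_k=\tilde ZS^{-1}$ for all three updates. Write $\Pi=\Pi_k$, and let $c_J$ be the last accepted column. Then $\Pi$ is within $O(\lambda)$ of the projection onto the span of $c_J,\dots,c_n$.

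Both strategies are linear and fix $\Pi B\Pi S$. Thus $(F_k-\Pi B\Pi)S=\tilde D$, where $D=Z/\delta_i-\Pi B\Pi S$. The columns of $D$ from the current stage are $O(\delta)$. The column belonging to $c_l$ is $\rho_l+O(\lambda^2)$, where

$$\rho_l=(I-\Pi)(c_l+\lambda c_{l-1})-\lambda c_{l+1}.$$

Up to $O(\lambda^2)$, the vector $\rho_l$ lies in the span of the columns of $S$ that precede $c_l$. Adding such a vector to a column does not change the result of Strategy II, so $\tilde D=O(\lambda^2)$ for that strategy.

For $J\le m\le l$ we also have $\rho_l^Tc_m=O(\lambda^2)$, because $(I-\Pi)c_l$ and $(I-\Pi)c_m$ are both $O(\lambda)$. Strategy I builds $\tilde D^TS$ from the inner products of each column of $D$ with the same and later columns of $S$. So $\tilde D=O(\lambda^2)$ for that strategy as well, and (5.3) follows.

*The steps within a stage.* From (1.1) and (5.1),

$$x_{k+1}=H_k^{-1}(E_kx_k-\eta_k)=\delta_i\varepsilon_k\bigl(F_kv_k+O(\delta)\bigr). \tag{5.4}$$

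If $v_k=a_j$, then (5.3) gives $F_ka_j=\Pi_ka_j+\lambda c_{j+1}+O(\lambda^2)$, a vector of norm $1+O(\lambda^2)$. Therefore

$$b_j=\Pi_ka_j+\lambda c_{j+1}+O(\lambda^2)=c_j+O(\lambda),$$

and the error is multiplied by $\delta_i(1+O(\lambda))$.

If $j<n$, the next projection $\Pi_{k+1}$ annihilates $\Pi_ka_j$. Hence $F_{k+1}b_j=\lambda c_{j+1}+O(\lambda^2)$. It follows that $a_{j+1}=c_{j+1}+O(\lambda)$, and the error is multiplied by $\lambda\delta_i(1+O(\lambda))$.

This completes the induction through the stage. Its last iterate has norm

$$\lambda^{n-1}\delta_{i+1}(1+O(\lambda))>0. \tag{5.5}$$

The argument for the first stage remains valid if every $h_k$ is zero, which proves (a).

*The passage to the next stage.* When $v_k=a_j$ and $l<j$, (2.3) gives $F_kb_l=O(\delta)$. By symmetry and (5.4), $b_j^Tb_l=O(\delta)$. In particular $b_n=\nu+O(\delta)$, where $\nu$ is the unit normal to $b_1,\dots,b_{n-1}$ that is close to $a_n$. The vector $\nu$ is known before the gradient at $a_n$ is assigned.

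For $h\in R^n$, let $\Lambda(h)$ be the matrix $\tilde ZS^{-1}$ obtained from

$$S=[a_n,b_{n-1},\dots,b_1],\qquad Z=[h,\ b_{n-1}+\lambda b_{n-2},\ \dots,\ b_1].$$

The map $\Lambda$ is affine with bounded coefficients, and $\Lambda(h)a_n=h$. Since $\nu=a_n+O(\lambda)$, the affine map $h\mapsto\Lambda(h)\nu$ has linear part $I+O(\lambda)$ and constant part $O(\lambda)$. We can therefore choose $h$ with $\|h\|\le3$ and

$$\Lambda(h)\nu=b_1+\nu+\lambda b_{n-1}.$$

This is the value assigned at $a_n$.

At the last iterate $x_k$ of the stage, $E_k=\delta_{i+1}(\Lambda(h)+O(\delta))$. The first equality in (5.4) then gives

$$x_{k+1}=\delta_{i+1}\varepsilon_k\bigl(b_1+O(\delta)\bigr). \tag{5.6}$$

Take the next basis to be the Gram-Schmidt orthonormalization of $b_1,\dots,b_n$. Since $\delta\le\lambda^3$, conditions (5.2) hold for the next stage if $\lambda$ is small enough, independently of $i$. So the construction continues indefinitely.

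*The order and the function.* By (5.5) and (5.6),

$$\delta_{i+2}=\lambda^{n-1}\delta_{i+1}^{2n+1}(1+O(\lambda)).$$

Thus $|\ln\delta_i|$ lies between two positive multiples of $(2n+1)^i$. The errors in stage $i$ lie between $\frac12\lambda^{n-1}\delta_{i+1}$ and $\delta_i$. Since a stage has $2n$ steps, the r-order is $(2n+1)^{1/(2n)}$. The same lower bound on the errors gives $\|\eta_k\|\le6\lambda^{1-n}\varepsilon_k^2$.

Let $\chi$ be a smooth function equal to one near the origin and supported in the ball of radius $1/4$. Define

$$f(x)=\tfrac12\|x\|^2+\sum_{k\ge0}\chi\!\left(\frac{x-x_k}{\varepsilon_k}\right)\eta_k^T(x-x_k).$$

The terms of the sum have disjoint supports, so $f$ has the assigned gradients. For $0\le j\le3$, the $j$th derivative of the $k$th term is $O(\varepsilon_k^{3-j})$, with constants that depend on $\lambda$ but not on $k$ or $\delta$. Hence $f$ is twice continuously differentiable, $\nabla f(0)=0$, $\nabla^2f(0)=I$, and the Hessian has a Lipschitz constant independent of $\delta$. Finally $\nabla^2f=I+O(\delta)$ everywhere, so $f$ is uniformly convex for small $\delta$. ■

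**Corollary 5.2.** Consider Algorithm 2.1 with the scaled test, $\sin\theta<1/n$, and $q\ge4n-3$. Let $\rho$ be the infimum of the r-order over all functions satisfying the assumptions of Section 2 and all starts in the neighborhoods provided by Theorem 3.3. Then

$$t_n\le\rho\le(2n+1)^{1/(2n)},$$

and consequently $\rho=1+(1+o(1))(\ln n)/(2n)$ as $n\to\infty$.

**Proof:** The lower bound is Corollary 3.4. The functions in Theorem 5.1(b) are defined on all of $R^n$ and share the same $A$ and $\gamma$, so one neighborhood serves for all of them. This gives the upper bound. ■

For $n=10$ the two bounds are about $1.114$ and $1.164$. By comparison, $2n$-step q-quadratic convergence alone guarantees about $1.035$, and the secant order $\tau_{10}$, obtained under uniform linear independence, is about $1.184$.

Three questions remain open. We have not treated the boundary case $\kappa=\cot^2(\theta/2)$. We have determined the worst-case order for small angles only asymptotically in $n$. And for a fixed angle such as $45^\circ$, we do not know whether the exponential look-back required by Theorem 3.3 is necessary.

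Our results are local and assume exact arithmetic, so they do not by themselves identify the best implementation. They do show that the Euclidean $45^\circ$ test can forfeit the whole gain in order on a problem whose condition number is only six. Using the inner product of the Hessian approximation, which the algorithm already stores, removes the threshold.
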